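# A Short Regret Proof for Differentially Private Unknown Worker Recruitment

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhao et al. proposed DPU, a differentially private UCB algorithm that recruits unknown workers under a budget $B$. Their main theorem bounds its expected regret by $O(\log^2(B/c_\diamond))$, where $c_\diamond$ is the smallest cost. We give a short, self-contained proof. Rearranging the UCB index bounds each worker's realized loss on every run, and taking expectations gives the regret bound. The argument needs no concentration inequality for the rewards of suboptimal workers, no sample-size threshold, and no conditioning on the stopping time. We also show that the noise scale printed in the original paper violates the tail bound used in its proof. One further lemma establishes the theorem for that scale as well.

**Index Terms**—Differential privacy, mobile crowdsensing, multi-armed bandit, regret analysis

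## 1 Introduction

A mobile crowdsensing platform pays workers to collect data. It learns their quality only by recruiting them, and its decisions may leak what it has learned. Zhao et al. [1] formulate this as a budget-limited, differentially private bandit problem. Their DPU algorithm combines the knapsack-based UCB policy of [2] with the private counter of [3].

This paper concerns their main result, the $O(\log^2(B/c_\diamond))$ regret bound for DPU [1, Theorem 4.6]. The original proof conditions on the number of time slots. It counts suboptimal recruitments through a three-way case split and a union bound over two sample sizes. It then estimates the expected number of slots to convert these counts into regret.

**A Toy Example.** Worker 1 costs 1 and has mean quality 0.4, while worker 2 costs 2 and has mean quality 0.6. At the best available rate, one payment to worker 2 should buy quality 0.8. Call the accumulated shortfall of the delivered quality the *deficit* of worker 2. This worker's index per unit cost reaches the best rate exactly when the deficit is within an allowance, made up of the exploration bonus and the privacy terms. The deficit is also the regret this worker causes. Thus the index test bounds the regret directly, whether or not the worker's quality has been estimated accurately.

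Our contributions are the following.

1. We turn this observation into a short proof with explicit constants (Theorem 3.8). It uses no lemma of [1], and only textbook probability inequalities.
2. We prove the regret bound for every noise scale (Theorem 4.2). This includes the scale printed in [1], which the original proof does not cover.

Section 2 gives the model, and Sections 3 and 4 contain the proofs. Section 5 compares them with existing arguments. Sections 6–8 cover related works, discussion and conclusion.

## 2 Models and Problem

### 2.1 System Overview

**Definition 2.1 (Workers and Rewards).** There are $N$ workers. Recruiting worker $i$ costs $c_i>0$ and returns a reward in $[0,1]$, its quality of completing the task. The reward is drawn, independently of the past, from a fixed distribution with unknown mean $q_i$.

The platform recruits one worker $a_t$ in each slot $t=1,\dots,T$, at total cost at most $B$. Let $B_t$ be the budget left at the start of slot $t$. Let $z_{i,t}$ and $r_{i,t}$ be the number of recruitments and the total reward of worker $i$ in the first $t$ slots, and put $z_i=z_{i,T}$.

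Table 1 lists the other notation. Throughout, $\log$ has base 2.

TABLE 1: Notation

| Symbol | Meaning |
|---|---|
| $c_\diamond,\ c_*,\ \kappa$ | smallest cost, largest cost, and $c_*/c_\diamond$ |
| $\rho,\ \Delta_i$ | best density $\max_i q_i/c_i$, and gap $\rho c_i-q_i$ |
| $\mathcal S,\ i_*$ | suboptimal workers $\{i:\Delta_i>0\}$, and any fixed optimal worker |
| $n,\ h_t$ | $\lfloor B/c_\diamond\rfloor$ and $1+\log t$ |

Note that $T\le n$, $\rho c_\diamond\le1$ and $\rho c_*\le\kappa$. Several workers may be optimal.

### 2.2 Problem Formalization

Each recruitment is decided before its reward is drawn, so Wald's identity holds:

$$\mathbb E[r_{i,T}]=q_i\,\mathbb E[z_i].\tag{1}$$

Hence no budget-feasible policy earns more than $\rho B$ in expectation, even if it knows the means and ignores privacy. It therefore suffices to bound

$$R=\rho B-\sum_i\mathbb E[r_{i,T}]=\rho\,\mathbb E[B_{T+1}]+\sum_{i\in\mathcal S}\Delta_i\mathbb E[z_i].\tag{2}$$

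If $B<\sum_ic_i$, then $R\le\rho B\le N\kappa$ for any policy, so we assume $B\ge\sum_ic_i$. As in [1], the constants in $O(\cdot)$ may depend on everything except $B$.

## 3 The DPU Bandit Algorithm

### 3.1 The Hybrid Mechanism

**Definition 3.1 (Hybrid Mechanism with Scale $b$ [3]).** Let $2^m\le t<2^{m+1}$.

- Split the first $2^m$ slots into the $m+1$ blocks $\{1\},(1,2],\dots,(2^{m-1},2^m]$. Each worker's reward sum on such a block receives $\mathrm{Lap}(b)$ noise.
- Split $(2^m,t]$ into at most $m$ dyadic blocks, following the binary digits of $t-2^m$. Each worker's reward sum on such a block receives $\mathrm{Lap}(bm)$ noise.

The noise variables are independent, and each is drawn once. We regard them as drawn in advance for all $t$. Adding the noisy block sums gives

$$\hat r_{i,t}=r_{i,t}+\xi_{i,t},\qquad \xi_{i,t}=\beta_{i,t}+\zeta_{i,t},$$

where $\beta_{i,t}$ and $\zeta_{i,t}$ collect the two kinds of noise. We set $\xi_{i,0}=0$.

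The regret analysis uses only two properties.

- **(N1)** $\beta_{i,t}$ is a sum of at most $m+1$ variables $\mathrm{Lap}(b)$, and $\zeta_{i,t}$ is a sum of at most $m$ variables $\mathrm{Lap}(bm)$. These summands are independent.
- **(N2)** $\zeta_{i,t}$ is independent of the recruitments made in the first $2^m$ slots.

**Remark:** Eq. 6 of [1] takes $b=2N/\delta$ and writes $\beta_{i,t}$ as a single Laplace variable. That form also satisfies (N1) and (N2), whether its variables are reused within $[2^m,2^{m+1})$ or redrawn in each slot.

### 3.2 The Budget-Feasible UCB Policy

**Definition 3.2 (DPU [1]).** The first $N$ slots recruit each worker once. For $t\ge N$, the index of worker $i$ is

$$I_{i,t}=\frac{\hat r_{i,t}}{z_{i,t}}+\sqrt{\frac{2\ln t}{z_{i,t}}}+\frac{v_t}{z_{i,t}},\qquad v_t=\frac{\sqrt8}{\delta}\,h_t\ln(4t^4).$$

In slot $t>N$, the platform ranks the workers by decreasing $I_{i,t-1}/c_i$. In that order, it fills a *basket* of capacity $B_t$ with as many copies of each worker as fit. It then recruits a uniformly random item of the basket. The algorithm stops when $B_t<c_\diamond$.

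We call the top-ranked worker the *leader*.

### 3.3 Performance Analysis

For completeness, we first recall the privacy argument of [3]. It shows that $b=2/\delta$ already suffices.

**Theorem 3.3.** *If $b\ge2/\delta$, the recruitment sequence of DPU is $\delta$-differentially private with respect to changing the workers' qualities in one slot.*

*Proof:* Fix the random seeds of the basket draws. A list of noisy block sums then determines the recruitments. Its density is a product of Laplace densities centered at the true block sums under those recruitments. Changing one slot changes one observed reward by at most 1. This reward lies in one block of scale $b$ and, for some $m$, in at most $m$ blocks of scale $bm$. The density therefore changes by a factor of at most $e^{2/b}\le e^\delta$. ■

For the regret, define the *deficit* of worker $i$ as

$$D_{i,t}=\rho c_iz_{i,t}-r_{i,t}.$$

Multiplying the index by $z_{i,t}$ gives

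$$I_{i,t}\ge\rho c_i\iff D_{i,t}\le\sqrt{2z_{i,t}\ln t}+v_t+\xi_{i,t}.\tag{3}$$

Call a slot $t>N$ *irregular* if $I_{i,t-1}<\rho c_i$ for the recruited worker $i=a_t$. Call it *pessimistic* if this inequality holds for all workers. Every slot that is not irregular, including each of the first $N$, is *regular*.

Let $U_i$ be the money paid to worker $i$ in irregular slots, let $P$ be the number of pessimistic slots, and put

$$W_i=v_n+\max_{0\le t<n}\xi_{i,t}\ \ge0.$$

The first lemma is the core of the proof. The next three bound $U_i$, $W_i$ and $P$.

**Lemma 3.4.** *On every run, $D_{i,T}\le\sqrt{2z_i\ln n}+W_i+\kappa+\rho U_i$.*

*Proof:* Let $t$ be the last regular slot in which $i$ is recruited. Then $D_{i,t-1}\le\sqrt{2z_i\ln n}+W_i$. This follows from Eq. 3 if $t>N$, and from $D_{i,t-1}=0$ otherwise. Each recruitment of $i$ raises its deficit by at most $\rho c_i$. So slot $t$ adds at most $\kappa$, and the later slots add at most $\rho U_i$. ■

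**Lemma 3.5.** $\rho\sum_i\mathbb E[U_i]\le\kappa^2h_n+\kappa\,\mathbb E[P]$.

*Proof:* An irregular slot that recruits the leader is pessimistic, so such slots cost at most $c_*P$ in total. It remains to bound the payments to non-leaders.

Let the leader in slot $t$ have cost $c$. The basket holds $\lfloor B_t/c\rfloor$ copies of it, and the other items cost less than $c$ in total. If there are any other items, the basket has more than $B_t/c$ items. Given the past, the expected payment to non-leaders is therefore at most $c_*^2/B_t$.

On every run $B_t\ge(T-t+1)c_\diamond$, so $\sum_{t\le T}1/B_t\le h_n/c_\diamond$. Thus $\sum_i\mathbb E[U_i]\le c_*^2h_n/c_\diamond+c_*\mathbb E[P]$. Multiplying by $\rho$ proves the lemma. ■

**Lemma 3.6.** *For $t\ge1$ and $s\ge\sqrt2\,bh_t$, we have $\mathbb E[e^{\pm\xi_{i,t}/s}]\le2t^2$. Moreover, $\mathbb E[W_i]\le(8/\delta+3b)h_n^2$.*

*Proof:* If $L\sim\mathrm{Lap}(\lambda)$ and $s\ge\sqrt2\lambda$, then

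$$\mathbb E[e^{\pm L/s}]=(1-\lambda^2/s^2)^{-1}\le2.\tag{4}$$

By (N1), this gives $\mathbb E[e^{\pm\xi_{i,t}/s}]\le2^{2m+1}\le2t^2$. With $s=\sqrt2\,bh_n$, Jensen's inequality yields

$$\mathbb E\Big[\max_{0\le t<n}\xi_{i,t}\Big]\le s\ln\sum_{0\le t<n}\mathbb E[e^{\xi_{i,t}/s}]\le s\ln(2n^3)\le3bh_n^2.$$

Finally, $v_n\le8h_n^2/\delta$. ■

**Lemma 3.7.** *$\mathbb E[P]\le\pi^2/6+\sum_{t\ge1}\mathbb P\{\xi_{i_*,t}<-v_t\}$. In particular, $\mathbb E[P]\le3$ if $b\le2/\delta$.*

*Proof:* Hoeffding's inequality [4] states that a sum of $z$ independent $[0,1]$-valued variables falls at least $x$ below its mean with probability at most $e^{-2x^2/z}$.

For an optimal worker $i$ we have $D_{i,t}=q_iz_{i,t}-r_{i,t}$. Let $F_{i,t}$ be the event that $t\le T$ and $D_{i,t}>\sqrt{1.5\,z_{i,t}\ln t}$. Applying Hoeffding's inequality to the first $z$ rewards of $i$, for each $z\le t$, gives $\mathbb P\{F_{i,t}\}\le t\cdot t^{-3}=t^{-2}$.

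Suppose that slot $t+1$ is pessimistic and $F_{i,t}$ does not occur. Since $\sqrt2-\sqrt{1.5}>1/6$, Eq. 3 gives

$$\xi_{i,t}<-v_t-\tfrac16\sqrt{z_{i,t}\ln t}.\tag{5}$$

Taking $i=i_*$ and summing over $t$ proves the first claim.

If $b\le2/\delta$, Lemma 3.6 applies with $s=\sqrt8\,h_t/\delta$. Markov's inequality then gives $\mathbb P\{\xi_{i_*,t}<-v_t\}\le2t^2/(4t^4)$, so $\mathbb E[P]\le\pi^2/4<3$. ■

**Theorem 3.8.** *For every $b>0$, DPU satisfies $R\le K+2\kappa\,\mathbb E[P]$, where*

$$K=1+2\kappa^2h_n+2\sum_{i\in\mathcal S}\Big(\frac{\ln n}{\Delta_i}+\Big(\frac8\delta+3b\Big)h_n^2+\kappa\Big).$$

*In particular, $R\le K+6\kappa=O(1+\log^2(B/c_\diamond))$ when $b=2/\delta$.*

*Proof:* Let $i\in\mathcal S$. By Eq. 1, $\mathbb E[D_{i,T}]=\Delta_i\mathbb E[z_i]$. By the AM–GM inequality, $\sqrt{2z_i\ln n}\le\Delta_iz_i/2+(\ln n)/\Delta_i$. Taking expectations in Lemma 3.4 and rearranging, we get

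$$\Delta_i\mathbb E[z_i]\le2\Big(\frac{\ln n}{\Delta_i}+\mathbb E[W_i]+\kappa+\rho\,\mathbb E[U_i]\Big).$$

Substitute this into Eq. 2, where $\rho B_{T+1}\le\rho c_\diamond\le1$, and apply Lemmas 3.5–3.7. ■

**Remark:** The proof in [1] relies on the tail bound $\mathbb P\{|\xi_{i,t}|\ge v_t\}\le t^{-4}$ [1, Lemma 3.2]. Under that premise, Lemma 3.7 again gives $\mathbb E[P]\le3$. This section therefore replaces the whole of the original argument.

## 4 DPU with an Arbitrary Noise Scale

That premise fails at the printed scale $b=2N/\delta$. If $t$ is not a power of 2, then $\xi_{i,t}$ is a $\mathrm{Lap}(bm)$ variable plus an independent symmetric variable. Hence

$$\mathbb P\{\xi_{i,t}<-v_t\}\ge\tfrac14e^{-v_t/(bm)}=t^{-4\sqrt2/N+o(1)}.$$

This eventually exceeds $t^{-4}$ when $N\ge2$, and it is not summable when $N\ge6$.

The theorem still holds, because noise is likely to hide the optimal workers only while they have rarely been recruited. Let $Z=\sum_{i\in\mathcal S}z_i$.

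**Lemma 4.1.** *For all $b,\eta>0$, there is a constant $C$, independent of $B$, such that $\mathbb E[P]\le C+\eta\,\mathbb E[Z]$.*

*Proof:* Let $G_t$ be the union of the following events, with $i$ ranging over the optimal workers:

$$F_{i,t},\qquad\Big\{\xi_{i,t}<-\tfrac1{12}\sqrt{t\ln t/N}\Big\},\qquad\{\beta_{i_*,t}<-v_t/2\}.$$

Apply Markov's inequality to the second event using Lemma 3.6, and to the third using Eq. 4 with $s=\sqrt2\,b$. This gives

$$\mathbb P\{G_t\}\le\frac N{t^2}+2Nt^2\exp\Big(-\frac{\sqrt{t\ln t/N}}{12\sqrt2\,bh_t}\Big)+2t\exp\Big(-\frac{v_t}{2\sqrt2\,b}\Big).$$

Since $v_t=\Theta(\log^2t)$, the right side has a finite sum $C_0$ over $t\ge1$, independent of $B$.

Now let $2^m\le t<2^{m+1}$. Suppose that slot $t+1$ is pessimistic and $G_t$ does not occur. Then Eq. 5 holds for every optimal worker, which has two consequences.

1. Every optimal worker has $z_{i,t}<t/(4N)$, so together they received fewer than $t/4<2^{m-1}$ slots. Hence the following event $A_m$ occurs: $T\ge2^m$, and more than half of the first $2^m$ slots went to $\mathcal S$.
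2. We have $\zeta_{i_*,t}=\xi_{i_*,t}-\beta_{i_*,t}<-v_t/2$.

By (N2), the events $A_m$ and $\{\zeta_{i_*,t}<-v_t/2\}$ are independent. By (N1) and Chebyshev's inequality, the latter has probability at most $8b^2m^3/v_t^2=O(1/m)$. This is at most $\eta/4$ for all $m\ge m_0$, where $m_0$ does not depend on $B$. Summing over $t$ gives

$$\mathbb E[P]\le C_0+2^{m_0}+\frac\eta4\,\mathbb E\Big[\sum_m2^m\mathbf 1_{A_m}\Big].$$

Whenever $A_m$ occurs, $2^m<2Z$. The last sum is thus at most $4Z$. ■

**Theorem 4.2.** *For every noise scale $b>0$, including $b=2N/\delta$, and every budget $B>0$, the expected regret of DPU is $O(1+\log^2(B/c_\diamond))$.*

*Proof:* Small budgets were handled in Section 2.2, and $R\le1$ if $\mathcal S$ is empty. Otherwise take $\eta=\min_{i\in\mathcal S}\Delta_i/(4\kappa)$, so that $2\kappa\eta\,\mathbb E[Z]\le R/2$ by Eq. 2. Theorem 3.8 and Lemma 4.1 give $R\le K+2\kappa C+R/2$. Since $R$ is finite, $R\le2K+4\kappa C$. ■

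## 5 Comparison with Existing Proofs

Table 2 compares Section 3 with the original proof, which follows the analysis in [2].

TABLE 2: Steps of the two proofs

| Task | Proof in [1] | This paper |
|---|---|---|
| Suboptimal workers | Three cases, two sample thresholds, a tuning parameter, and a union bound over pairs of sample sizes | One deterministic inequality (Lemma 3.4) |
| Reward concentration | Optimal and suboptimal workers | Lower tail of one optimal worker |
| Basket draw | Per worker, conditional on $T$ | Once for all workers, without conditioning on $T$ |
| Counts to regret | A lower bound on $\mathbb E[T]$ | Eq. 2 |
| Noise | A cited tail bound | Derived from Eq. 4 |

Avoiding the conditioning also closes a gap. The time $T$ depends on the rewards and the basket draws, so conditioning on it changes their distribution.

Known tools can shorten the original proof in part, by combining Eq. 2 with a modern textbook analysis of UCB [5], [6]. That route must still show that the estimate of each suboptimal worker concentrates, solve for the sample size at which the worker is rejected, and pay for the failure events. Lemma 3.4 removes these three steps. That route also needs a counterpart of Lemma 4.1 at the printed noise scale.

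## 6 Related Works

The UCB1 index and the three-case analysis are due to Auer et al. [7]. Tran-Thanh et al. [2] introduced the randomized greedy basket. The harmonic estimate in Lemma 3.5 is theirs, restated here in terms of money and without conditioning on $T$. The decomposition in Eq. 2 appears in Xia et al. [8]. Flajolet and Jaillet [9] analyze a related non-private policy without the basket draw, using sample-size thresholds.

Examining the index at an arm's last pull is standard [5], normally on an event where all estimates are accurate. Bounding an expected sample size through Wald's identity is classical in sequential analysis [10]. Our proof combines these two devices by applying them to the realized deficit. We have not seen this combination used for UCB. Absorbing a fraction of the regret into the left side, as in Theorem 4.2, is the familiar self-bounding technique; see, for example, [11].

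Private UCB algorithms based on tree counters originate in [12], [13], and the bonus $v_t$ comes from [13]. Hu et al. [14] report problems in a regret proof of [13], on which we do not rely. For unit costs, other private algorithms attain logarithmic regret [14], [15], but those results do not analyze DPU.

## 7 Discussion

The constant $C$ in Lemma 4.1 is large. For $b=2N/\delta$, our proof takes $m_0$ of order $N^2\kappa/\min_{i\in\mathcal S}\Delta_i$, and we have not optimized it. The scale $b=2/\delta$ is preferable, since it is $\delta$-differentially private and has the explicit bound of Theorem 3.8.

For a fixed instance, Eq. 2 also gives the rate stated for the second algorithm of [1], DPF [1, Theorem 3.5]. DPF spends $\epsilon B=\Theta(\sqrt B\log B)$ on a fixed round-robin schedule, and spends the rest greedily by estimated density.

Each worker is sampled $z=\Omega(\sqrt B\log B)$ times, so its noisy estimate is unbiased with variance $O(1/z+\log^3B/z^2)=O(B^{-1/2})$. By Chebyshev's inequality, a suboptimal worker ranks first with probability $O(B^{-1/2})$, with a constant depending on the gaps. Otherwise, all but at most $\epsilon B+c_*$ of the budget goes to optimal workers. Since $\Delta_i\le\rho c_i$,

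$$R\le\rho\big(\epsilon B+c_*+B\cdot O(B^{-1/2})\big)=O(\sqrt B\log B).$$

## 8 Conclusion

The regret bound for DPU follows from reading its index as a limit on each worker's realized deficit. One deterministic inequality and Wald's identity replace the usual counting analysis. A further lemma extends the bound to every noise scale, including the one in the original specification.
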